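# The Exact Regret Constant of Cost-Aware Cascading Bandits, Uniformly in the Depth of the Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware cascading bandits, a learner orders some of $L$ options, pays for each one it tests, and stops at the first success. Tamakoshi and Ito [2026] bound the regret over $T$ rounds by a multiple of $\log T$ plus a constant that can be exponential in $L$ and diverges as a success probability approaches one. We show that for long lists and nearly sure options, even the best fixed-instance coefficient of $\log T$ can misstate the optimal regret by an unbounded factor in either direction. We replace it by an explicit quantity $\Lambda_T$ that depends on how deep the cascade is reached within the horizon. A new anytime algorithm, F-CC-UCB, has regret at most $\Lambda_T$ plus a remainder on every instance. Every algorithm whose regret is polynomial in $L$, $\log T$ and the inverse gap has regret at least $\Lambda_T$ minus a remainder. The factor in front of $\Lambda_T$ is one in both bounds. When $L=T^{o(1)}$ and the nonzero gaps are bounded below, both remainders are $o(L\log T)$, uniformly over success probabilities and cost distributions.

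## 1 Introduction

Cost-aware cascading bandits (CCB) model repeated search with paid inspections [Zhou et al., 2018]. In cellular handover, for instance, a device probes neighboring cells in turn, spends energy on every probe, and attaches to the first acceptable cell [Wang et al., 2019]. Option $i$ has an unknown success probability $\theta_i$ and an unknown mean cost $c_i$. In each round the learner commits to an ordered list and earns one unit if the search succeeds, less the costs paid. The regret $R_T$ compares $T$ such rounds with the best fixed list.

The strongest problem-dependent guarantees that we know of in the literature are due to Tamakoshi and Ito [2026]. When all $\theta_i<1$, they prove $R_T\le\sum_{i:c_i>\theta_i}72\log T/(c_i-\theta_i)+O(1)$. For general instances they prove $R_T\le\sum_{i:\Delta_i^*>0}192\log T/\Delta_i^*+O(1)$. Here $\Delta_i^*=c_i-c^*\theta_i$, and $c^*$ is the lowest cost of an option with $\theta_i=1$, or one if there is no such option.

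**Table 1:** Problem-dependent bounds for CCB. The gaps $\gamma,\gamma_i$ and the depths $h_i\le\log T$ are defined in Section 3, and $a=\sqrt{\log(eL)}\,\log(4/\gamma)$.

| Paper | Result | Leading term | Remainder |
|---|---|---|---|
| Tamakoshi and Ito, Th. 1 | Upper bound ($\theta_i<1$) | $72\sum_i\frac{\log T}{c_i-\theta_i}$ | contains $\prod_{j\ne i}(1-\theta_j)^{-2}$ |
| Tamakoshi and Ito, Th. 4 | Upper bound | $192\sum_i\frac{\log T}{\Delta_i^*}$ | grows with $\prod_{j:\theta_j<1}(1-\theta_j)^{-1}$ |
| This paper, Th. 1 | Upper bound | $\Lambda_T$ | $O\big(L+\sum_i\frac{a\sqrt{h_i}+a^2}{\gamma_i}\big)$ |
| This paper, Th. 3 | Lower bound | $\Lambda_T$ | $-O\big(\sum_i\frac{\log(2L\log T/\gamma)}{\gamma_i}\big)$ |

A bound of the form $C\log T+O(1)$ describes horizons so long that every reachable position of the list is visited often. Such horizons can be enormous. Twenty options with $\theta_i=1/2$ all fail about once in a million rounds, as does one fallback cell with $\theta_i=1-10^{-6}$. Moreover, the coefficient of $\log T$ jumps when that probability is raised to one, although the change is almost invisible during the first ten thousand rounds. Optimizing the constants 72 and 192 does not remove this difficulty (Section 6).

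We determine the leading term of the regret without assuming that the horizon is long compared with the cascade. The answer is the quantity $\Lambda_T$ in (3). Theorem 1 bounds the regret of F-CC-UCB by $\Lambda_T$ plus an explicit remainder, and Theorem 3 gives the matching lower bound. Neither assumes anything about zero costs, ties or sure success. One formula thus covers the two regimes of Tamakoshi and Ito and the transition between them. For a fixed instance, it lowers their constants to any number above one and supplies the lower bound for sure-success options that they left open (Corollary 2).

The formula reflects two effects, and the algorithm has one device for each. First, misplacing an option matters only in rounds that reach its proper position. The evidence needed against a position is therefore the logarithm of the number of such rounds, and the algorithm keeps a separate clock for each price level. Second, the evidence need not be collected at the position it concerns. A test is cheapest at the deepest position that is still being reached, which we call the frontier. The algorithm detects in advance that an option will need more evidence and tests it there.

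## 2 Related Literature

For multi-armed bandits, the optimal coefficient of $\log T$ was identified by Lai and Robbins [1985] and Burnetas and Katehakis [1996]. For bounded rewards it is attained by the algorithms of Honda and Takemura [2015] and Garivier et al. [2022]. Ren and Zhang [2024] attain it uniformly over Gaussian instances. In CCB, a uniform statement requires a different leading term. Our lower bound uses the change-of-measure inequality of Garivier et al. [2019].

Cascading bandits without costs were introduced by Kveton et al. [2015], and Vial et al. [2022] found their minimax rate up to logarithms. Exploring in a designated position of a ranked list appears in Combes et al. [2015] and Lagrée et al. [2016]. Our position moves down the list over time. Replacing the round number by a local counter in a confidence level appears in Combes and Proutiere [2014].

With known parameters, CCB is a case of Pandora's box [Weitzman, 1979], and Lemma 1 is a form of the amortization argument of Kleinberg et al. [2016]. Liu et al. [2025] prove $\tilde O(\sqrt{LT})$ regret for online Pandora's box with known costs, and Hu and Ghuge [2026] extend that rate to strongly monotone problems. These are worst-case bounds. Our Theorem 2 is of the same kind and is a by-product.

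Our test statistic is a universal portfolio [Cover, 1991]. Agrawal et al. [2021] use such mixtures to analyze bandit indices. Products of bets on independent samples appear in Turner et al. [2024], and Lemma 2 is an instance of the duality between optimal bets and information projections [Grünwald et al., 2024].

CCB and the algorithm CC-UCB are due to Zhou et al. [2018]. The closest work is Tamakoshi and Ito [2026]. We take from it the idea of charging regret to individual tests and telescoping over adjacent gaps, which builds on Kveton et al. [2014]. We determine the optimal number of tests in each term of such a sum.

## 3 Problem Setting

Option $i\in[L]$ has a *product law* $\nu_i=\mathrm{Ber}(\theta_i)\otimes F_i$, where $F_i$ is any distribution on $[0,1]$ with mean $c_i$. Outcome and cost pairs $(X_{i,t},Y_{i,t})\sim\nu_i$ are drawn independently for all options and rounds. In round $t$, the learner picks a list $I_t$ and tests its options in order until an outcome equals one. It observes only the pairs of the tested options. Let $N_{i,t}$ be the number of tests of $i$ before round $t$.

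For a list $I$, let $\pi_i$ be the probability that $i$ is tested. Set
$$\mu(I)=\sum_{i\in I}\pi_i(\theta_i-c_i),\qquad \mathrm{reg}(I)=\max_{I'}\mu(I')-\mu(I),\qquad R_T=\mathbb E\sum_{t\le T}\mathrm{reg}(I_t).$$

**Prices.** The *price* of option $i$ is $x_i=c_i/\theta_i$, with $x_i=\infty$ if $\theta_i=0$. Listing the options of price below one in increasing order is optimal. We append to every list an auxiliary option $0$ with $\theta_0=c_0=x_0=1$, which represents giving up. With $j$ ranging over $[L]\cup\{0\}$, define
$$M_t=\min\{x_j:X_{j,t}=1\},\qquad Q(x)=\mathbb P(M_t>x)=\prod_{j:x_j\le x}(1-\theta_j).$$
Let $\mathcal P=\{0\}\cup\{x_j:x_j\le1\}$. The *gap* $\gamma\in(0,1]$ is the smallest positive value of $c_j-\theta_jx$ over $j\in[L]\cup\{0\}$ and $x\in\mathcal P$. Every positive mean cost is at least $\gamma$, and distinct elements of $\mathcal P$ differ by at least $\gamma$. Different options may share a price.

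**Levels and depths.** Fix $T\ge3$. Let $0=y_0<y_1<\dots<y_m$ be the elements of $\mathcal P$ up to and including the first one with $Q(y_m)\le1/T$. Thus $y_m$ plays the role of $c^*$ at horizon $T$. For $0\le k\le m$, define
$$d_k=\min\Big\{\log T,\ \log\frac1{Q(y_k)}\Big\},\qquad g_{i,k}=(c_i-\theta_iy_k)_+,\qquad g_{i,m+1}=0.\tag{1}$$
We call $d_k$ the *depth* of level $k$. If $c_i>0$, let $k_i$ be the largest $k$ with $g_{i,k}>0$, and put $\gamma_i=g_{i,k_i}\ge\gamma$ and $h_i=d_{k_i}$. Sums involving these quantities run over the options $i\in[L]$ with $c_i>0$.

**The leading term.** Let $K_i(x)$ be the infimum of $\mathrm{KL}(\nu_i,\nu')$ over product laws $\nu'$ whose means satisfy $c'\le x\theta'$. Set $n_{i,0}=0$, and for $1\le k\le k_i$ let
$$n_{i,k}=\max_{1\le l\le k}\frac{d_k-d_{l-1}}{K_i(y_l)}.\tag{2}$$
Finally, define
$$\Lambda_T=\sum_i\sum_{k=1}^{k_i}(g_{i,k}-g_{i,k+1})\,n_{i,k}.\tag{3}$$

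To interpret (2), consider time $e^{d_k}$. If the price of $i$ were just below $y_l$, the optimal list would have reached $i$ about $e^{d_k-d_{l-1}}$ times by then. Ruling this out takes $(d_k-d_{l-1})/K_i(y_l)$ tests. Almost no round has yet passed level $k$, so these tests must be made ahead of an option of price at most $y_k$.

## 4 Analysis of F-CC-UCB

The algorithm uses two statistics. Write $(X_i^{(r)},Y_i^{(r)})$ for the $r$-th observation of option $i$.

**Definition 1 (Evidence).** For a probability vector $p=(p_0,p_1,p_2)$ and $x\in[0,1]$, let
$$f_p(X,Y;x)=4\big(p_1+p_0(1-X)\big)\big(p_2+p_0Y/x\big),$$
where $0/0=0$ and $Y/0=\infty$ for $Y>0$. With $dp$ the uniform probability measure on the open simplex, define
$$w_{i,n}(x)=\log\int\prod_{r\le n}f_p(X_i^{(r)},Y_i^{(r)};x)\,dp,\qquad W_{i,t}(x)=\max_{0\le n\le N_{i,t}}w_{i,n}(x).$$

A large $W_{i,t}(x)$ is evidence that $x_i>x$. The algorithm gives each option an index $\xi_{i,t}\in[0,1]$, and we set $\xi_{0,t}=1$.

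**Definition 2 (Clocks).** Let $V_t$ be the index of the option, possibly $0$, whose success ends round $t$. The clock of level $x$ is $\tau_t(x)=1+\#\{u<t:V_u>x\}$.

Both $W_{i,t}(x)$ and $\tau_t(x)$ are nondecreasing in $t$, and nonincreasing and right-continuous in $x$.

### 4.1 Main Algorithmic Components

Frontier CC-UCB (F-CC-UCB, Algorithm 1) needs no input besides $L$. Round $t$ belongs to *epoch* $s_t=1+\lfloor\log t\rfloor$. Put $\ell=\log(eL)$ and $\sigma_t=\sqrt{\ell s_t}$.

The *optimistic price* of option $i$ is the lowest level that its evidence does not exclude:
$$\zeta_{i,t}=\min\Big(\{1\}\cup\big\{x\in[0,1]:W_{i,t}(x)\le\log(L\tau_t(x))+\sigma_t\big\}\Big).\tag{4}$$
The *frontier* $\phi_t$ lies just below the lowest level that has rarely been passed:
$$v_t=\min\{x\in[0,1]:\tau_t(x)\le e^{7\sigma_t}\},\qquad\phi_t=(1-e^{-\sigma_t})v_t.\tag{5}$$
Option $i$ is *flagged* if its evidence is close to running out:
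$$W_{i,t}(x)\le\log(L\tau_t(x))+7\sigma_t\quad\text{for some }x\in[0,\phi_t].\tag{6}$$
The index is $\xi_{i,t}=\min\{\zeta_{i,t},\phi_t\}$ for a flagged option and $\xi_{i,t}=\zeta_{i,t}$ otherwise. The list $I_t$ consists of the options with index below one, in increasing order of index.

### 4.2 Theoretical Guarantees

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $a=\sqrt\ell\,\log(4/\gamma)$.

**Theorem 1.** *For every instance and every $T\ge3$, F-CC-UCB satisfies*
$$R_T\le\Lambda_T+C\sum_i\frac{a\sqrt{h_i}+a^2}{\gamma_i}+4L+7.$$

If $q_i$ is the probability that all options of lower price than $i$ fail, then $h_i\le\min\{\log T,\log(1/q_i)\}$. The remainder therefore depends on $q_i$ at most through $\sqrt{\log(1/q_i)}$.

**Theorem 2.** *For every instance and every $T\ge3$, F-CC-UCB satisfies*
$$R_T\le C\min\Big\{\frac{L\log(2LT)}\gamma,\ \sqrt{LT\log(2LT)}+L\log(2LT)\Big\}.$$

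*Proof sketch.* Appendix C contains the full proofs.

**Overestimated prices.** Suppose that an option succeeds but the round ends at an index above its price. Then the clock at that price advances, so the same error needs more misleading evidence the next time. The expected number of such rounds is at most three. The remaining regret is a telescoping sum of the numbers of tests of $i$ with index at most $y_k$.

**Counting tests.** The clock of level $y_{l-1}$ has mean at most $4+te^{-d_{l-1}}$, and the evidence at $y_l$ grows by about $K_i(y_l)$ per test. Up to time roughly $e^{d_k}$, the count is therefore at most $n_{i,k}$ plus a lower-order term.

**The frontier moves on.** Shortly after that time, the frontier exceeds $y_k$. It is still reached often enough that a flagged option gets its tests before its optimistic price can fall to $y_k$. The count then essentially stops growing.

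## 5 Problem-Dependent Lower Bound

A lower bound must exclude algorithms that guess the best list. We use the following condition.

**Definition 3 (Regularity).** Let $\beta\ge1$. An algorithm, which may be randomized and may know $T$, is *$\beta$-regular at horizon $T$* if $R_T\le(2L\log T/\gamma)^\beta$ on every instance with $L$ options, where $\gamma$ is the gap of that instance.

By Theorem 2, F-CC-UCB is regular at all horizons $T\ge3$ with an absolute $\beta$. So is the algorithm CC-UCBv2 of Tamakoshi and Ito [2026], for which their inequality (57) and the estimates following it give regret $O(L\log T/\gamma+L^2)$.

**Theorem 3.** *If an algorithm is $\beta$-regular at horizon $T\ge3$, then on every instance*
$$R_T\ge\Lambda_T-\Big(24\beta\log\frac{2L\log T}\gamma+8\Big)\sum_i\frac1{\gamma_i}.$$

The proof, in Appendix D, makes the interpretation of (2) rigorous. Since $h_i\le\log T$ and $\gamma_i\ge\gamma$, Theorems 1 to 3 immediately give the following.

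**Corollary 1 (Uniform optimality).** *Let the instance vary arbitrarily with $T$, subject to $L=T^{o(1)}$ and $\gamma\ge\gamma_0>0$. Then F-CC-UCB has $R_T=\Lambda_T+o(L\log T)$. For fixed $\beta$, every $\beta$-regular algorithm has $R_T\ge\Lambda_T-o(L\log T)$.*

**Corollary 2 (Fixed instance).** *Fix an instance and let*
$$C^*=\sum_{i:\Delta_i^*>0}\frac{\Delta_i^*}{K_i(c^*)}\le\sum_{i:\Delta_i^*>0}\frac1{\Delta_i^*}.$$
*F-CC-UCB has $R_T\le C^*\log T+O(\sqrt{\log T})$, and $R_T=O(1)$ if no $\Delta_i^*$ is positive. For fixed $\beta$, every $\beta$-regular algorithm has $R_T\ge C^*\log T-O(\log\log T)$.*

*Proof.* For large $T$ we have $y_m=c^*$, and the depths $d_k$ with $k<m$ do not depend on $T$. Moreover, $k_i=m$ exactly when $\Delta_i^*>0$. For such $i$, monotonicity of $K_i$ gives $n_{i,m}=\log T/K_i(c^*)+O(1)$, where $K_i(0)=\infty$. Hence $\Lambda_T=C^*\log T+O(1)$, and Theorems 1 and 3 apply. The bound on $C^*$ follows from Lemma 2. ∎

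## 6 Examples

Both examples have Bernoulli costs and satisfy the conditions of Corollary 1.

**A nearly sure option.** Fix $\alpha\in(0,1)$ and $\Delta\in(0,1/4]$. Option 1 has $\theta_1=1-T^{-\alpha}$ and price $1/2$. Option 2 has $\theta_2=1/2$ and $c_2=1/2+\Delta$. The levels are $0,1/2,1$, and
$$\frac{\Lambda_T}{\log T}=\frac{\alpha}{4K_2(1/2)}+\Delta\max\Big\{\frac1{K_2(1/2)},\frac{1-\alpha}{K_2(1)}\Big\}.$$
As $\alpha$ goes from $0$ to $1$, this moves continuously from the value of $C^*$ for $\theta_1<1$ to its value for $\theta_1=1$.

By Lemma 2, the right-hand side is at most $4+(1-\alpha)/\Delta$. For $\alpha=1-\Delta$, F-CC-UCB therefore has regret at most $(5+o(1))\log T$. In contrast, $C^*\ge1/(4\Delta)$, because lowering $c_2$ to $1/2$ shows that $K_2(1)\le4\Delta^2$. A better analysis of CC-UCBv2 could not give our bound.

**Proposition 1.** *For fixed $\alpha$ and $\Delta$, CC-UCBv2 has $R_T\ge(3/2-o(1))\log T/\Delta$ on these instances.*

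*Proof.* For $t\ge2$, CC-UCBv2 lists option 2 whenever $\hat c_2-\hat\theta_2\le2\sqrt{1.5\log t/n}$, where the means are over its $n$ observations. Put $u_n=\sqrt{1.5\log(T/2)/n}$ and $n^*=\lfloor1.5\log(T/2)/\Delta^2\rfloor$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ both means are accurate to within $u_n/2$ for all $n\le n^*$.

On that event $\hat c_2-\hat\theta_2\le\Delta+u_n\le2u_n$ for such $n$. So in rounds $t\ge T/2$, option 2 is listed as long as $n\le n^*$, and it is then tested whenever $X_{1,t}=0$. With probability $1-o(1)$, option 1 fails in more than $n^*$ of these rounds. By Lemma 1, each test of option 2 contributes at least $\Delta$ to the regret. ∎

**A long list.** Let $r=\lfloor\alpha\log_2T\rfloor$ with $\alpha\in(0,1)$. Take $2r$ options with $\theta_i=1/2$, half with mean cost $1/8$ and half with mean cost $1/4$. Every option belongs to the optimal list, so $C^*=0$. However, if $i$ is one of the costlier options,
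$$\Lambda_T=\frac{r^2\log2}{8K_i(1/4)}=\Theta(\log^2T),$$
and both remainders are $O(r^{3/2}\sqrt{\log r})$. The additive term in Theorem 1 of Tamakoshi and Ito [2026] is at least of order $T^{4\alpha}$ here.

## 7 Limitations

The theorems hold for all instances, but they identify the leading constant only when $\Lambda_T$ dominates the remainders. This can fail when $L$ is a power of $T$, or when many reachable prices are distinct but very close, as with evenly spread prices. We do not determine the constant in those cases.

The absolute constants are large. We have not optimized the computation of the indices and report no experiments. The evidence statistic relies on the independence of an option's cost and outcome. The problem-independent bound of Theorem 2 exceeds the known lower bound $\Omega(\sqrt{LT})$ by logarithmic factors.

## 8 Conclusion

The optimal regret in CCB depends on how far down the list the learner gets within the horizon. The quantity $\Lambda_T$ captures this dependence with leading constant one, for nearly sure options and long lists as well as for fixed instances. It is attained by giving each price level its own clock and exploring at the frontier.

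## References

S. Agrawal, S. Juneja, and W. M. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.

R. Combes, S. Magureanu, A. Proutiere, and C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. *SIGMETRICS*, 2015.

R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.

T. M. Cover. Universal portfolios. *Math. Finance*, 1991.

A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

P. Grünwald, R. de Heide, and W. M. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.

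J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.

T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. *EC*, 2016.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. *UAI*, 2014.

P. Lagrée, C. Vernade, and O. Cappé. Multiple-play bandits in the position-based model. *NeurIPS*, 2016.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

J. Liu, Z. Chen, K. Wang, H. Luo, and L. J. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. *NeurIPS*, 2025.

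H. Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.

Y. Tamakoshi and S. Ito. Regret decomposition and bounds for cost-aware cascading bandits. *NeurIPS*, 2026.

R. J. Turner, A. Ly, and P. Grünwald. Generic E-variables for exact sequential k-sample tests that allow for optional stopping. *J. Stat. Plan. Inference*, 2024.

D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

C. Wang, R. Zhou, J. Yang, and C. Shen. A cascading bandit approach to efficient mobility management in ultra-dense networks. *MLSP*, 2019.

M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

R. Zhou, C. Gan, J. Yang, and C. Shen. Cost-aware cascading bandits. *IJCAI*, 2018.

## A Algorithm

**Algorithm 1** Frontier CC-UCB (F-CC-UCB)

Start with no observations. For $t=1,2,\dots$:

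1. Compute the optimistic prices $\zeta_{i,t}$ by (4) and the frontier $\phi_t$ by (5).
2. Set $\xi_{i,t}=\min\{\zeta_{i,t},\phi_t\}$ if (6) holds for $i$, and $\xi_{i,t}=\zeta_{i,t}$ otherwise.
3. List the options with $\xi_{i,t}<1$ by increasing index, breaking ties by label, and test them until one succeeds.
4. Store the observations. Record as $V_t$ the index of the successful option, or $V_t=1$ if none succeeded.

## B Auxiliary Lemmas

Whether $i$ is tested in round $t$ is decided without seeing $(X_{i,t},Y_{i,t})$. The successive observations of $i$ are therefore i.i.d. with law $\nu_i$. We extend the sequence by independent draws if it is finite. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $e^b$ with probability at most $e^{-b}$.

**Lemma 1 (Regret identity).** *Fix a list $I$ and one round. Order all options by taking $I$, then $0$, then the rest. Let $J$ be the first successful option, and let $M^{(i)}=\min(\{1\}\cup\{x_j:j\text{ after }i,\ X_j=1\})$. Then*
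$$\mathrm{reg}(I)=\sum_{i\in I\cup\{0\}}\pi_ic_i-\mathbb EM=\sum_{i\in I\cup\{0\}}\pi_i\,\mathbb E\big(c_i-\theta_iM^{(i)}\big)_+\ \ge\ \mathbb E(x_J-M).$$

*Proof.* Since $\sum_{i\in I}\pi_i\theta_i=1-\pi_0$, we have $1-\mu(I)=\sum_{i\in I\cup\{0\}}\pi_ic_i\ge\mathbb Ex_J$. The event $\{J=i\}$ has probability $\pi_i\theta_i$ and is independent of $M^{(i)}$. On it, $M=\min\{x_i,M^{(i)}\}$. Hence $\mathbb EM=\sum_{i\in I\cup\{0\}}\pi_i\mathbb E\min\{c_i,\theta_iM^{(i)}\}$, which gives the second equality. The resulting sum is nonnegative, and it vanishes when $I$ lists the options of price below one in increasing order. So $\max\mu=1-\mathbb EM$, which gives the first equality. ∎

If a product law has means satisfying $c'\le x\theta'$, then $\mathbb E[Y/x]\le\theta'$. Independence and the AM–GM inequality give
$$\mathbb Ef_p(X,Y;x)\le4\big(p_1+p_0(1-\theta')\big)\big(p_2+p_0\theta'\big)\le1.\tag{7}$$
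In the next two lemmas we drop the subscript of the option.

**Lemma 2 (Optimal bet).** *Let $x\in(0,1]$ and $g=c-\theta x>0$. There are a probability vector $p$ and a product law $\nu'$ such that $f=f_p(\cdot\,;x)$ equals $d\nu/d\nu'$ and*
$$c'=x\theta',\qquad\theta'\ge c/2,\qquad K(x)=\mathbb E_\nu\log f\ge g^2,\qquad\mathbb E_\nu f^{-1/2}\le e^{-g^2/(16c)}.$$

*Proof.* Write $f_p=A_pB_p$ with $A_p=2(p_1+p_0(1-X))\le2$ and $B_p=2(p_2+p_0Y/x)\le2/x$. The map $p\mapsto\mathbb E\log f_p$ is upper semicontinuous on the closed simplex by Fatou's lemma, and it is zero at $(0,\frac12,\frac12)$. So it has a maximizer $p$, and $A=A_p$ and $B=B_p$ are positive $\nu$-almost surely.

Differentiating toward any other vector $q$, by monotone convergence, gives $\mathbb E[A_q/A]+\mathbb E[B_q/B]\le2$. At the three vertices this says that each of
$$\alpha_0=\mathbb E\frac{1-X}A+\mathbb E\frac Y{xB},\qquad\alpha_1=\mathbb E\frac1A,\qquad\alpha_2=\mathbb E\frac1B$$
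is at most one. Since $\sum_rp_r\alpha_r=1$, we have $\alpha_r=1$ whenever $p_r>0$.

Let $\nu'$ be the product of $A^{-1}\mathrm{Ber}(\theta)+(1-\alpha_1)\delta_1$ and $B^{-1}F+(1-\alpha_2)\delta_0$, where $\delta_z$ is a point mass. The first extra atom is present only if $p_1=0$, and then $A$ vanishes on it. The same holds for the second atom and $B$. Hence $A$ and $B$ are the densities of the marginals of $\nu$ with respect to those of $\nu'$.

Now $\alpha_0=1-\theta'+c'/x$, so $c'\le x\theta'$. If $p_0=0$, both densities are constant and $\nu'=\nu$, contradicting $g>0$. So $\alpha_0=1$ and $c'=x\theta'$. Also $c'=\mathbb E[Y/B]\ge xc/2$, which gives $\theta'\ge c/2$.

For every product law $\nu''$ with $c''\le x\theta''$, Jensen's inequality and (7) give $\mathrm{KL}(\nu,\nu'')\ge\mathbb E_\nu\log f=\mathrm{KL}(\nu,\nu')$. This value is therefore $K(x)$. Pinsker's inequality for the two marginals gives $g\le|c-c'|+|\theta-\theta'|\le\sqrt{K(x)}$.

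Finally, by the triangle inequality in $L^2(\nu')$,
$$2\big(1-\mathbb E_{\nu'}\sqrt B\big)=\mathbb E_{\nu'}(\sqrt B-1)^2\ge\mathbb E_{\nu'}\big(\sqrt{YB}-\sqrt Y\big)^2\ge(\sqrt c-\sqrt{c'})^2.$$
Likewise $2(1-\mathbb E_{\nu'}\sqrt A)\ge(\sqrt\theta-\sqrt{\theta'})^2$. The two right-hand sides sum to at least $\frac12(\sqrt c-\sqrt{x\theta})^2\ge g^2/(8c)$. The last claim follows because $\mathbb E_\nu f^{-1/2}=\mathbb E_{\nu'}\sqrt A\cdot\mathbb E_{\nu'}\sqrt B$. ∎

**Lemma 3 (Evidence).** *Let $x\in[0,1]$, $g=c-\theta x$ and $b\ge0$.*

*(a) If $g\le0$, then $\mathbb P(\sup_nw_n(x)>b)\le e^{-b}$.*

*(b) For $\delta\in[0,1/2]$, we have $w_n(x)\ge w_n((1-\delta)x)-2\delta n$.*

*(c) If $g>0$, then $\mathbb P(w_n(x)\le b)\le(2n+1)\exp\big(\frac{b+1}2-\frac{ng^2}{16c}\big)$.*

*(d) If $g>0$, $x>0$ and $\varepsilon\in(0,1/4]$, there is a random $U\ge0$ with $\mathbb P(U>u)\le e^{-u}$ such that, for all $n$,*
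$$w_n(x)\ge(1-2\varepsilon)nK(x)-1-2\log\frac4{\varepsilon g^2}-\frac{2U}\varepsilon\log\frac4x.$$

*Proof.* By (7), $e^{w_n(x)}$ is a supermartingale when $g\le0$, which gives (a). Part (b) follows from $f_p(\cdot\,;x)\ge(1-\delta)f_p(\cdot\,;(1-\delta)x)$. For $x=0$, part (c) holds because $w_n(0)=\infty$ unless all $n$ costs vanish, which has probability at most $e^{-nc}$.

Now let $x>0$ and $g>0$. Take $p$ and $f$ from Lemma 2, write $K=K(x)$, and let $S_n$ be the sum of $\log f$ over the first $n$ observations. Put $\eta=1/(2n+1)$. The vectors $(1-\eta)p+\eta q$, with $q$ in the simplex, form a set of measure $\eta^2$. On this set, the product in Definition 1 is at least $(1-\eta)^{2n}e^{S_n}\ge e^{S_n-1}$. Hence
$$w_n(x)\ge S_n-1-2\log(2n+1).\tag{8}$$
Markov's inequality for $e^{-S_n/2}$ gives (c).

For (d), let $\varphi(z)=e^{-z}-1+z$ and $\lambda=\varepsilon/(2\log(4/x))\le1$. For $z\le0$, the power series gives $\varphi(\lambda z)\le\lambda^2\varphi(z)$. For $z\ge0$, we have $\varphi(\lambda z)\le\lambda^2z^2/2\le\lambda^2(1+z/2)\varphi(z)$. Thus $\varphi(\lambda z)\le\lambda\varepsilon\varphi(z)$ for all $z\le\log(4/x)$.

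Since $f\le4/x$ and $\mathbb E\varphi(\log f)=\mathbb E[1/f]-1+K\le K$, we get
$$\mathbb Ef^{-\lambda}=1-\lambda K+\mathbb E\varphi(\lambda\log f)\le e^{-\lambda(1-\varepsilon)K}.$$
By Ville's inequality, $U=\sup_{n\ge0}\lambda((1-\varepsilon)nK-S_n)$ has the stated tail. Combine this with (8), with $2\log(2n+1)\le\varepsilon g^2n+2\log(4/(\varepsilon g^2))$, and with $g^2\le K$. ∎

**Lemma 4 (Kveton et al. [2014]).** *If $c_i>0$, then $\sum_{k=0}^{k_i}(g_{i,k}-g_{i,k+1})/g_{i,k}^2\le2/\gamma_i$.*

*Proof.* A term with $k<k_i$ is at most $1/g_{i,k+1}-1/g_{i,k}$, and the last term equals $1/\gamma_i$. ∎

## C Proof of Theorems 1 and 2

By (4) and (6), whenever $\xi_{i,t}<1$ there is an $x\le\xi_{i,t}$ with
$$W_{i,t}(x)\le\log(L\tau_t(x))+7\sigma_t\le5(s_t+\ell).\tag{9}$$
Let $D_i(x)$ be the number of rounds $t\le T$ in which $i$ is tested and $\xi_{i,t}\le x$.

**Lemma 5 (Overestimated prices).** *The count $Z=\#\{t\ge1:V_t>M_t\}$ satisfies $\mathbb EZ\le3$.*

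*Proof.* If $V_t>M_t$, some $j\in[L]$ has $X_{j,t}=1$ and $x_j<V_t\le\xi_{j,t}\le\zeta_{j,t}$. Put $r=\tau_t(x_j)\le t$. By (4), $\sup_nw_{j,n}(x_j)>\log(Lr)+\sqrt{\log r}$. The clock of $x_j$ advances in this round, so each pair $(j,r)$ occurs at most once. Lemma 3(a) gives
$$\mathbb EZ\le\sum_{r\ge1}\frac{e^{-\sqrt{\log r}}}r\le1+\int_0^\infty e^{-\sqrt s}\,ds=3.\qquad∎$$

For later use, note that
$$\tau_t(x)\le1+Z+\#\{u<t:M_u>x\}.\tag{10}$$

**Lemma 6 (Decomposition).** $R_T\le\sum_i\sum_{k=0}^{k_i}(g_{i,k}-g_{i,k+1})\,\mathbb ED_i(y_k)+4L+7$.

*Proof.* Given the past, round $t$ ends at option $i$ with probability $\pi_i\theta_i$. For any measurable $\psi:[0,1]\to[0,1]$, Lemma 1 therefore gives
$$R_T=\mathbb E\sum_{t\le T}\Big[\sum_{i\text{ tested}}\big(c_i-\theta_i\psi(\xi_{i,t})\big)+\psi(V_t)-M_t\Big],\tag{11}$$
where option $0$ counts as tested when it is reached.

Let $\psi(\xi)$ be the smallest level $y_k\ge\xi$, or $y_m$ if $\xi>y_m$. Since $M_t\in\mathcal P$, the inequality $V_t\le M_t$ implies $\psi(V_t)\le M_t$. The terms $\psi(V_t)-M_t$ thus contribute at most $\mathbb EZ\le3$.

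A test with index above $y_m$ occurs only if $V_t>y_m$. The expected number of such rounds is at most $TQ(y_m)+\mathbb EZ\le4$, so these tests contribute at most $4(L+1)$. Any other test of $i\in[L]$ contributes at most $\sum_{k\le m}(g_{i,k}-g_{i,k+1})\mathbf 1\{\xi_{i,t}\le y_k\}$. Any other test of option $0$ has $y_m=1$ and contributes zero. ∎

In the next two lemmas, fix $i$ with $c_i>0$ and $0\le k\le k_i$, and write $g=g_{i,k}\ge\gamma$. Call a test of $i$ *counted* if its index is at most $y_k$.

**Lemma 7 (Counting tests).** *For every integer $s\ge1$, the expected number of counted tests in epochs $1,\dots,s$ is at most*
$$\max_{1\le l\le k}\frac{(s-d_{l-1})_+}{K_i(y_l)}+C\,\frac{a\sqrt s+a^2}{g^2},$$
*where an empty maximum is zero.*

*Proof.* If $k=0$, then (9) shows that all costs of $i$ observed before a counted test are zero. The expected count is then at most $1/c_i\le1/g^2$.

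Let $k\ge1$, and let $\tau$ denote the clocks at the end of epoch $s$. Consider a counted test with $N_{i,t}=n$. The point $x$ in (9) lies in $[y_{l-1},y_l]$ for some $1\le l\le k$. By monotonicity,
$$w_{i,n}(y_l)\le\log(L\tau(y_{l-1}))+7\sqrt{\ell s}.$$
By (10) and Lemma 5, $\mathbb E\tau(y_{l-1})\le5e^{(s-d_{l-1})_+}$.

Put $\varepsilon=\min\{1/4,a/\sqrt s\}$. Let $U$ be the largest of the variables of Lemma 3(d) at $y_1,\dots,y_k$. Let $U'$ be the largest of the variables $(\log[\tau(y_{l-1})/\mathbb E\tau(y_{l-1})])_+$ for $1\le l\le k$. Each is a maximum of at most $L+1$ variables with tails bounded by $e^{-u}$. Hence $\mathbb EU$ and $\mathbb EU'$ are at most $1+\log(L+1)\le2\ell$.

Since $y_l\ge\gamma$ and $g_{i,l}\ge\gamma$, Lemma 3(d) gives $(1-2\varepsilon)nK_i(y_l)\le(s-d_{l-1})_++\Gamma$, where
$$\Gamma=\log(5L)+U'+7\sqrt{\ell s}+1+2\log\frac4{\varepsilon\gamma^2}+\frac{2U}\varepsilon\log\frac4\gamma.$$
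Using $(1-2\varepsilon)^{-1}\le1+4\varepsilon\le2$ and $K_i(y_l)\ge g^2$, we obtain
$$n\le\max_{1\le l\le k}\frac{(s-d_{l-1})_+}{K_i(y_l)}+\frac{4\varepsilon s+2\Gamma}{g^2}.$$
Distinct tests have distinct $n\ge0$, so the count is at most one more than the right-hand side. Finally, $\varepsilon s\le a\sqrt s$, $1/\varepsilon\le4+\sqrt s/a$ and $\ell\log(4/\gamma)\le a^2$. These give $4\varepsilon s+2\mathbb E\Gamma\le C(a\sqrt s+a^2)$. ∎

**Lemma 8 (The frontier moves on).** *There is an absolute constant $C_0$ with the following property. If $k<m$ and $s$ is an integer with $\sqrt s\ge\sqrt{d_k}+C_0a$, then the expected number of counted tests in epoch $s+1$ is at most $Cse^{-\sqrt s/2}/g^2$.*

*Proof.* Put $\sigma=\sqrt{\ell s}$ and $\delta=e^{-\sigma}$. We have $\sigma\ge C_0\ell\log(4/\gamma)$, $\sigma\ge\sqrt s\ge C_0$ and $s\ge d_k+C_0\sigma$. For large $C_0$ it follows that
$$s\ge d_k+10\sigma,\qquad e^{\sigma/2}\ge1000Ls/\gamma^2.\tag{12}$$
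In all epochs up to $s+1$, we then have $\sigma_t\le\sigma+1$, and the right-hand side of (9) is at most $10s$.

Let $n_1=\lfloor e^{3\sigma}/L\rfloor$ and $n_2=\lfloor e^\sigma\rfloor\le n_1$. Consider the following events.

- **(E1)** $Z\le e^\sigma$, and $\#\{u<e^{s+1}:M_u>x\}\le e^{\sigma+s+1}Q(x)$ for all $x\in[0,1]$.
- **(E2)** For all $x\in[0,1]$ with $e^sQ(x)\ge e^{4\sigma}$, each of the epochs $s-1$ and $s$ contains at least $e^sQ(x)/10$ rounds with $M_u>x$.
- **(E3)** $w_{i,n_2}(y_k)>10s$, and $w_{j,n_1}\big((1-\delta)\min\{x_j,1\}\big)>10s$ for every $j\in[L]$ with $c_j>0$.

In (E1) and (E2) it suffices to check the at most $L+1$ points of $\mathcal P\setminus\{1\}$. By Markov's inequality, (E1) fails with probability at most $(L+4)e^{-\sigma}$. Both epochs in (E2) have at least $e^s/5$ rounds, so by Chebyshev's inequality (E2) fails with probability at most $40(L+1)e^{-4\sigma}$.

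For (E3) we use Lemma 3(c). The gap of $j$ at the stated level is at least $\delta c_j$. By (12), both $n_1\delta^2\gamma/16$ and $n_2\gamma^2/16$ are at least $20s$, and $2n_1+1\le e^s$. So (E3) fails with probability at most $(L+1)e^{-s}$. Altogether, the three events hold with probability at least $1-e^{-\sigma/2}$. We show that they rule out counted tests in epoch $s+1$.

*Step 1: the clocks are accurate.* By (10) and (E1), in all epochs up to $s+1$,
$$\tau_t(x)\le3e^\sigma\big(1+e^sQ(x)\big).\tag{13}$$
Call a round in these epochs *clean* if every option of $[L]$ tested in it already has at least $n_1$ observations. At most $Ln_1\le e^{3\sigma}$ of these rounds are not clean. We claim that
$$V_u>(1-\delta)M_u\quad\text{in every clean round }u\text{ with }M_u>0.\tag{14}$$
This is clear if option $0$ ends the round. If $j\in[L]$ ends it, then $c_j>0$, and (E3) and (9) give $\xi_{j,u}>(1-\delta)\min\{x_j,1\}\ge(1-\delta)M_u$.

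Apply (E2) and (14) to epoch $s-1$. For every $u$ in epoch $s$ or $s+1$,
$$\tau_u((1-\delta)x)\ge e^sQ(x)/20\qquad\text{whenever }e^sQ(x)\ge e^{4\sigma}.\tag{15}$$
Since clocks are at least one, $e^sQ(x)\le e^{4\sigma}\tau_u((1-\delta)x)$ for every $x$. Combining this with (13), for all $t,u$ in epochs $s$ and $s+1$,
$$\tau_t(x)\le6e^{5\sigma}\tau_u((1-\delta)x).\tag{16}$$

*Step 2: the frontier exceeds $y_k$.* For $x<y_{k+1}$, (12) gives $e^sQ(x)\ge e^{s-d_k}\ge e^{10\sigma}$. For $t$ in epoch $s$ or $s+1$, (15) then gives $\tau_t((1-\delta)x)>e^{7\sigma_t}$. Hence $v_t\ge(1-\delta)y_{k+1}$, and
$$\phi_t\ge y_{k+1}-2\delta\ge y_k+\gamma-2\delta>y_k.$$

*Step 3: the frontier is reached.* Let $\bar v>0$ be the largest value of $v_u$ in epoch $s$. Choose $x\in[0,\bar v)$ such that $(x,\bar v)$ contains no element of $\mathcal P$. Some round $u$ of epoch $s$ has $\tau_u(x)>e^{7\sigma}$, so (13) gives $e^sQ(x)\ge e^{4\sigma}$. By (E2), more than $e^{3\sigma}$ rounds of epoch $s$ have $M_u\ge\bar v$.

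One of these rounds is clean, and we now fix $u$ to be such a round. By (14), $V_u>(1-\delta)\bar v\ge\phi_u$, so every flagged option is tested in round $u$. Since the round is clean, either $i$ is not flagged in it or $N_{i,u}\ge n_1\ge n_2$.

*Step 4: the evidence lasts through the next epoch.* Let $t$ lie in epoch $s+1$. If $N_{i,u}\ge n_2$, then (E3) and (9) rule out a counted test in round $t$. Otherwise $i$ is not flagged in round $u$, and $\delta N_{i,u}\le1$. Take any $x\le y_k$, so that $x<\phi_u$ by Step 2. Lemma 3(b), the failure of (6), and (16) give
$$W_{i,t}(x)\ge W_{i,u}((1-\delta)x)-2>\log\big(L\tau_u((1-\delta)x)\big)+7\sigma-2\ge\log(L\tau_t(x))+\sigma_t.$$
Thus $\zeta_{i,t}>y_k$. Since also $\phi_t>y_k$, round $t$ has no counted test.

*Step 5: the failure event.* Let $n_3=\lceil200s/g^2\rceil$. By Lemma 3(c) and (12), $\mathbb P(w_{i,n_3}(y_k)\le10s)\le e^{-5s}$. Outside this event, (9) allows at most $n_3$ counted tests in epoch $s+1$. The epoch has fewer than $e^{s+1}$ rounds, so the expected count is at most $n_3e^{-\sigma/2}+e^{1-4s}$. This proves the lemma because $\sigma\ge\sqrt s$. ∎

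**Proof of Theorem 1.** Fix $i$ and $0\le k\le k_i$. If $k=m$, let $\bar s=s_T$, so that epochs $1,\dots,\bar s$ cover the horizon. If $k<m$, let $\bar s=\lceil(\sqrt{d_k}+C_0a)^2\rceil$. By Lemma 8, all epochs after $\bar s$ together then contribute at most $C/g_{i,k}^2$ to $\mathbb ED_i(y_k)$.

In both cases $0\le\bar s-d_k\le C(a\sqrt{d_k}+a^2)$. Apply Lemma 7 with $s=\bar s$, and use $K_i(y_l)\ge g_{i,k}^2$ for $l\le k$ and $d_k\le h_i$. This gives
$$\mathbb ED_i(y_k)\le n_{i,k}+C\,\frac{a\sqrt{h_i}+a^2}{g_{i,k}^2}.$$
Substitute this into Lemma 6 and apply Lemma 4. ∎

**Proof of Theorem 2.** Write $b_T=\log(2LT)$. For $x\in[0,1]$ with $g=c_i-\theta_ix>0$, we claim that
$$\mathbb ED_i(x)\le Cb_Tc_i/g^2.\tag{17}$$
Take $n=\lceil C'b_Tc_i/g^2\rceil$ with $C'$ a large absolute constant. If $n>T$, the claim is trivial. Otherwise Lemma 3(c) gives $w_{i,n}(x)>5(s_T+\ell)$ with probability at least $1-1/T$, and then $D_i(x)\le n$ by (9). This proves (17). Lemmas 4 and 6 now give the first bound.

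For the second bound, use (11) with $\psi(\xi)=\xi$. The sum of $\theta_i$ over all tests has expectation at most $T$, because a round has at most one observed success. For $\varepsilon\in(0,1]$, therefore,
$$R_T\le3+\varepsilon T+\sum_{i:c_i>0}\mathbb E\sum_{t\le T:\,i\text{ tested}}(c_i-\theta_i\xi_{i,t}-\varepsilon\theta_i)_+.$$
If $c_i\ge2\theta_i$, the term of $i$ is at most $c_i\mathbb ED_i(1)\le Cb_T$. Otherwise $x_i<2$, and by (17) the term equals
$$\theta_i\int_0^{(x_i-\varepsilon)_+}\mathbb ED_i(\min\{x,1\})\,dx\le Cb_T\int_0^{(x_i-\varepsilon)_+}\frac{x_i\,dx}{(x_i-x)^2}\le\frac{Cb_T}\varepsilon.$$
Choose $\varepsilon=\min\{1,\sqrt{Lb_T/T}\}$. ∎

## D Proof of Theorem 3

Let $b=\log(2L\log T/\gamma)\ge\log2$ and $t_k=\lfloor e^{d_k}\rfloor\le T$.

**Lemma 9 (Required tests).** *Let $1\le l\le k\le k_i$, and let $N$ be the number of tests of $i$ in the first $t_k$ rounds. An algorithm that is $\beta$-regular at horizon $T$ satisfies*
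$$K_i(y_l)\,\mathbb EN\ge d_k-d_{l-1}-12\beta b-3.$$

*Proof.* Write $K=K_i(y_l)\ge\gamma^2$ and $H=d_k-d_{l-1}\le\log T$. We may assume $\mathbb EN\le\log T/\gamma^2$, since otherwise the claim holds.

*The alternative instance.* Take $\nu'=\mathrm{Ber}(\theta')\otimes F'$ from Lemma 2 at $x=y_l$, so that $\theta'\ge\gamma/2$. Let $\varepsilon=\gamma^2/(2\log T)$. Replace the law of option $i$ by
$$\tilde\nu_i=\mathrm{Ber}(\theta')\otimes\big((1-\varepsilon)F'+\varepsilon\delta_0\big),$$
and mark quantities of the new instance with a tilde. Then $\mathrm{KL}(\nu_i,\tilde\nu_i)\le K+2\varepsilon$. The new price $\tilde y=(1-\varepsilon)y_l$ satisfies
$$y_{l-1}+\gamma/2\le\tilde y\le y_l-\varepsilon\gamma.$$

The positive gaps of option $i$ in the new instance are at least $\theta'\gamma/2\ge\gamma^2/4$. If $j\ne i$ has a positive gap at $\tilde y$, then $x_j\ge y_l$, and that gap is at least $\varepsilon c_j\ge\varepsilon\gamma$. All other gaps occur in the original instance. So $\tilde\gamma\ge\gamma^3/(4\log T)$, and regularity gives $\tilde R_T\le e^{3\beta b}$.

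*Few tests are unlikely under the alternative.* Let $\Xi$ be the number of rounds $u\le t_k$ with $\tilde M_u=\tilde y$. It is binomial with mean $\lambda=t_k\theta'e^{-d_{l-1}}\ge\gamma e^H/4$. If $i$ is not tested in such a round, the round ends at an option of price at least $y_l$. Lemma 1 therefore gives
$$\tilde{\mathbb E}(\Xi-N)_+\le\frac{\tilde R_T}{\varepsilon\gamma}\le e^{6\beta b}.$$
Let $\bar n=(\log T/\gamma)^2\le e^{2b}$ and $\mathcal E=\{N\le\bar n\}$. On $\mathcal E$, either $\Xi<\lambda/2$ or $\bar n+(\Xi-N)_+\ge\lambda/2$. By the inequalities of Chebyshev and Markov,
$$\tilde{\mathbb P}(\mathcal E)\le\frac{4+2\bar n+2e^{6\beta b}}\lambda\le\frac{32e^{6\beta b}}{\gamma e^H}\le e^{12\beta b-H}.$$
In the original instance, Markov's inequality gives $\mathbb P(\mathcal E)\ge1-1/\log T$.

*Change of measure.* By the chain rule, the divergence between the two laws of the history of the first $t_k$ rounds is $\mathrm{KL}(\nu_i,\tilde\nu_i)\,\mathbb EN$. Applying data processing to the indicator of $\mathcal E$, as in Garivier et al. [2019, inequalities (6) and (11)], gives
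$$(K+2\varepsilon)\,\mathbb EN\ge\mathbb P(\mathcal E)\log\frac1{\tilde{\mathbb P}(\mathcal E)}-\log2\ge H-12\beta b-2.$$
Since $2\varepsilon\,\mathbb EN\le1$, the lemma follows. ∎

**Proof of Theorem 3.** Fix a list $I$ and an option $i\in I$ with $c_i>0$. In the notation of Lemma 1,
$$\big(c_i-\theta_iM^{(i)}\big)_+\ge\sum_{k=1}^{k_i}(g_{i,k}-g_{i,k+1})\mathbf 1\{M^{(i)}\le y_k\}.$$
For $k\le k_i$ we have $x_i>y_k$. So if all options ahead of $i$ fail and $M^{(i)}>y_k$, then $M>y_k$. This shows that $\pi_i\,\mathbb P(M^{(i)}>y_k)\le Q(y_k)$. With $\pi_i=0$ for unlisted options, Lemma 1 yields
$$\mathrm{reg}(I)\ge\sum_i\sum_{k=1}^{k_i}(g_{i,k}-g_{i,k+1})\big(\pi_i-Q(y_k)\big)_+.$$

Apply this to each $I_t$, and keep only the first $t_k$ rounds in the term $(i,k)$. Since $t_kQ(y_k)\le1$,
$$R_T\ge\sum_i\sum_{k=1}^{k_i}(g_{i,k}-g_{i,k+1})\big(\mathbb EN_{i,t_k+1}-1\big).$$
Use Lemma 9 with the $l$ that attains the maximum in (2). Because $K_i(y_l)\ge g_{i,k}^2$, we obtain
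$$\mathbb EN_{i,t_k+1}-1\ge n_{i,k}-\frac{12\beta b+4}{g_{i,k}^2}.$$
Lemma 4 completes the proof. ∎
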